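# Computing Preconditioned Krylov Subspaces with Low Off-Diagonal Rank in One or Two Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Our aim is to determine how cheaply $p$ processors can compute the kernel $[Ax, MAx, \dots, (MA)^k x]$ when the off-diagonal block rows and columns of $A$ and $M$ have ranks at most $r_A$ and $r_M$. Put $r=r_A+r_M$. Demmel, Hoemmen, Mohiyuddin and Yelick showed that one round of communication suffices, with arithmetic cubic in $k$. The later method of Knight, Carson and Demmel leaves a term quadratic in $k$. We work in exact arithmetic and do not charge for precomputation that is independent of $x$.

We give a one-round algorithm in which every processor sends exactly the least number of distinct words possible for the given $A$ and $M$. When $\log k=O(r)$, its flop count has the same order as the worst-case count of the conventional $2k$-round algorithm. A second round lowers the number of words sent and received per processor from $O(kpr)$ to $O(kr+r\sqrt{kp})$.

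For linear algorithms and generic matrices with diagonal blocks of order at least $kr$, we prove that both bounds are optimal for their number of rounds, for all $k$, $p$ and $r$. In the same setting, the term $kpr^2$ in our flop and memory counts is necessary for one-round algorithms that send at most $pr/8$ distinct words per processor. We also extend the method, with $O(\log p)$ rounds, to hierarchically semiseparable matrices and 2D meshes.

## 1 Introduction

Preconditioned $s$-step Krylov methods are built on the kernel

$$[Ax,\ MAx,\ AMAx,\ \dots,\ A(MA)^{k-1}x,\ (MA)^kx].$$

The conventional algorithm applies $A$ and $M$ in turn and communicates $2k$ times. Where latency is expensive we would rather communicate once, provided that this does not cost much more arithmetic or bandwidth.

Theorem 1 of Demmel et al. [1] makes one round possible when $A$ and $M$ have low off-diagonal rank. It factors the blocks of $A, MA,\dots,(MA)^k$ through bases of dimensions $kr$ and $kr-r_M$, with a separate dense coupling matrix for each power. A processor owning $n_j$ rows broadcasts $2kr-r_M$ words. Besides its multiplications by diagonal blocks, it performs up to $6k(k+1)rn_j+4k^3pr^2$ flops. The conventional algorithm needs only $4krn_j+O(kpr^2)$.

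The closest later result is that of Knight, Carson and Demmel [2]. Applied to this problem, their method sends $kr$ words and brings the first flop term down to $4krn_j$. However, it doubles the multiplications by diagonal blocks and spends $\Theta(kp^2r^2+k^2pr^2)$ flops on the coupling between processors. In both methods every processor receives $\Theta(kpr)$ words.

We replace the factorization of [1] by one with a minimal right factor and a block Toeplitz coupling matrix (Theorem 1). The resulting algorithms keep the conventional number of multiplications by diagonal blocks and the conventional term $4krn_j$. Their remaining costs are shown below. Here $\omega_j\le kr$ is a rank defined in Section 1.1, and *traffic* means words sent plus words received.

| Cost per processor | Best of [1, 2] | This paper | Lower bound proved here |
|---|---|---|---|
| Distinct words sent | $kr$ | $\omega_j$, one round | $\omega_j$, any number of rounds |
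| Coupling flops, one round | $O(kpr^2\min(k^2,k+p))$ | $8kpr^2$ plus FFTs | $kpr^2/8$ |
| Traffic, at most two rounds | $O(kpr)$ | $O(kr+r\sqrt{kp})$ | $\max(kr,\ r\sqrt{kp}/5)$ |

The first lower bound holds for every pair $A,M$. The other two hold for linear algorithms and generic pairs with all $n_j\ge kr$. The flop bound applies to the total work of some processor, and assumes that no processor sends more than $pr/8$ distinct words. None of the bounds assumes that the algorithm follows the usual dependency graph.

Section 2 proves the factorization, and Section 3 turns it into algorithms. Section 4 contains the lower bounds. Section 5 treats hierarchical matrices and meshes. Section 6 discusses earlier work and identifies the ideas taken from it.

### 1.1 Model Problem and Costs

Let $k,p\ge2$ and $r=r_A+r_M\ge1$. Partition the real $n$-by-$n$ matrices $A$ and $M$ according to $n=n_1+\dots+n_p$. A subscript $j$ on a vector denotes its $j$-th block.

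**Definition 1.1** ([1, Definition 7.1]). A matrix has *Property* $S(\rho)$ if, once its diagonal blocks are set to zero, all its block rows and block columns have rank at most $\rho$.

Throughout, $A$ has Property $S(r_A)$ and $M$ has Property $S(r_M)$. As in [1, Lemma 5], for $i\ne j$ we write

$$A_{ij}=U_{A,i}S_{A,ij}V_{A,j}^T,\qquad M_{ij}=U_{M,i}S_{M,ij}V_{M,j}^T. \tag{1}$$

Here $U_{A,i}$ is an orthonormal basis of the column space of the $i$-th off-diagonal block row. Likewise $V_{A,j}$ is an orthonormal basis of the row space of the $j$-th off-diagonal block column. Both are padded with zero columns to width $r_A$, and $S_{A,ij}=U_{A,i}^TA_{ij}V_{A,j}$. We set $S_{A,jj}=0$ and treat $M$ in the same way.

Put $x^{(t)}=(MA)^tx$ and $y^{(t)}=Ax^{(t)}$. Processor $j$ starts with $x_j$ and must produce $y_j^{(t)}$ and $x_j^{(t+1)}$ for $0\le t<k$. Let $K_{ij}$ be the $2kn_i$-by-$n_j$ stack of the $(i,j)$ blocks of $A,MA,\dots,(MA)^k$, so that the output of processor $i$ is $\sum_jK_{ij}x_j$. Define

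$$\omega_j=\text{the rank of the stack of all } K_{ij} \text{ with } i\ne j.$$

In a *linear algorithm*, processors add values and multiply them by constants. In each *round* they may send values they already hold to any other processors. The program, its constants and its communication pattern may depend arbitrarily on $A$, $M$ and $k$, but not on $x$. Each constant must be obtainable by arithmetic from the precomputed numbers that its processor stores.

We use two measures of bandwidth, both summed over all rounds:

1. The number of *distinct words sent* counts a word once, however many processors receive it. This is the broadcast cost in [1].
2. The *traffic* of a processor counts every copy it sends or receives. The traffic of an algorithm is the maximum over processors.

Rounds can be converted to point-to-point messages. By König's edge-colouring theorem, a round of traffic $W$ splits into $W$ partial permutations. When $p$ is a power of two, routing these through a Beneš network [3] takes at most $2\log_2p-1$ messages per processor, each of length at most $W$.

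## 2 Factoring the Kernel

Consider first a tridiagonal $A$ with $M=I$. At each step a processor emits two boundary values and takes in two. If it knew its $2k$ incoming values, it could finish alone. These values depend linearly on what the processors would emit if they ran in isolation. Since $A$ is the same at every step, this dependence is a convolution in time. We now work this out in general.

Let $\mathcal R=\mathbb R[z]/(z^k)$, and identify a sequence $f^{(0)},\dots,f^{(k-1)}$ with $f=\sum_tf^{(t)}z^t$. A square matrix over $\mathcal R$ is invertible whenever its constant term is.

By (1), the output of processor $j$ satisfies the *local recurrence*

$$y_j^{(t)}=A_{jj}x_j^{(t)}+U_{A,j}a_j^{(t)},\qquad x_j^{(t+1)}=M_{jj}y_j^{(t)}+U_{M,j}b_j^{(t)}. \tag{2}$$

Its incoming and outgoing signals $u_j,v_j\in\mathcal R^r$ are

$$u_j^{(t)}=\begin{bmatrix}a_j^{(t)}\\ b_j^{(t)}\end{bmatrix},\qquad v_j^{(t)}=\begin{bmatrix}V_{A,j}^Tx_j^{(t)}\\ V_{M,j}^Ty_j^{(t)}\end{bmatrix}.$$

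Stacked over all processors, they are related by $u=Sv$, where $S$ has blocks $S_{ij}=\operatorname{diag}(S_{A,ij},S_{M,ij})$.

Every signal coordinate has type $A$ or type $M$. Call a matrix acting on signals *type-preserving* if its nonzero entries join coordinates of equal type, as those of $S$ do. Call it *one-way* if its nonzero entries lie in rows of type $M$ and columns of type $A$. The product of a one-way and a type-preserving matrix, in either order, is one-way. The product of two one-way matrices is zero.

Define

$$D_j=M_{jj}A_{jj},\quad B_j=[\,M_{jj}U_{A,j},\ U_{M,j}\,],\quad C_j=\begin{bmatrix}V_{A,j}^T\\ V_{M,j}^TA_{jj}\end{bmatrix},\quad E_j=\begin{bmatrix}0&0\\ V_{M,j}^TU_{A,j}&0\end{bmatrix},$$

and, over $\mathcal R$,

$$w_j=C_j(I-zD_j)^{-1}x_j,\qquad H_j=E_j+zC_j(I-zD_j)^{-1}B_j.$$

Let $H=\operatorname{diag}(H_1,\dots,H_p)$. Its constant term is one-way. The first lemma adapts the splitting used in [2, 4] to alternating products.

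**Lemma 1.** *For any $u_j$, recurrence (2) gives $v_j=w_j+H_ju_j$. The signals of the kernel satisfy $u=(I-SH)^{-1}Sw$.*

*Proof.* Eliminating $y_j^{(t)}$ from (2) gives

$$x_j^{(t+1)}=D_jx_j^{(t)}+B_ju_j^{(t)},\qquad v_j^{(t)}=C_jx_j^{(t)}+E_ju_j^{(t)}.$$

Hence

$$v_j^{(t)}=C_jD_j^tx_j+E_ju_j^{(t)}+\sum_{\sigma<t}C_jD_j^{t-1-\sigma}B_ju_j^{(\sigma)},$$

which is the first claim. Substituting into $u=Sv$ gives $(I-SH)u=Sw$. The constant term of $SH$ is one-way, so its square is zero. Therefore $I-SH$ is invertible. ∎

The $kr$ coefficients of $w_j$ are the entries of $O_jx_j$, where $O_j$ is the stack of $C_j,C_jD_j,\dots,C_jD_j^{k-1}$. The next lemma says that $w_j$ contains exactly the information about $x_j$ that the other processors need.

**Lemma 2.** $\operatorname{rank}O_j=\omega_j$. *In particular,* $\omega_j\le\min(n_j,kr)$.

*Proof.* Let $x$ vanish outside block $j$. It suffices to show that $O_jx_j=0$ if and only if all outputs outside block $j$ vanish.

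If $O_jx_j=0$, then $w=0$, so $u=0$ by Lemma 1. By (2), every processor $i\ne j$ has zero output.

Conversely, suppose these outputs vanish. Then every $x^{(t)}$ and $y^{(t)}$ is supported on block $j$, so $x_j^{(t)}=D_j^tx_j$ and $y_j^{(t)}=A_{jj}D_j^tx_j$. Moreover $A_{ij}x_j^{(t)}=0$ and $M_{ij}y_j^{(t)}=0$ for all $i\neq j$ and $t<k$. The rows of $V_{A,j}^T$ are combinations of rows of these $A_{ij}$, and likewise for $M$. Thus $C_jD_j^tx_j=0$ for $t<k$. ∎

We could send any $\omega_j$ independent coefficients of $w_j$, but an arbitrary compression would destroy the convolution structure. Observability indices [5] give a compression that preserves it.

**Lemma 3.** *There is an invertible $P_j\in\mathcal R^{r\times r}$ such that the $k$ coefficient matrices of*

$$Q_j=P_jC_j(I-zD_j)^{-1}$$

*have at most $\omega_j$ nonzero rows in total.*

*Proof.* Drop the subscript $j$, and let $c_1,\dots,c_r$ be the rows of $C$. List the row vectors $c_\alpha D^t$, $t\ge0$, in lexicographic order of $(t,\alpha)$. Let $\kappa_\alpha$ be the least $t$ for which $c_\alpha D^t$ is a combination of earlier vectors in the list. Multiplying that relation on the right by $D^t$ gives

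$$c_\alpha D^{\kappa_\alpha+t}=\sum_{(\sigma,\beta)<(\kappa_\alpha,\alpha)}\gamma^\alpha_{\sigma\beta}\,c_\beta D^{\sigma+t}\qquad(t\ge0). \tag{3}$$

So $c_\alpha D^t$ is independent of its predecessors exactly when $t<\kappa_\alpha$. The rows of $O$ form an initial segment of the list. Lemma 2 therefore gives $\omega=\sum_\alpha\min(\kappa_\alpha,k)$.

Define row $\alpha$ of $P$ to be

$$e_\alpha^T-\sum_{(\sigma,\beta)<(\kappa_\alpha,\alpha)}\gamma^\alpha_{\sigma\beta}\,z^{\kappa_\alpha-\sigma}e_\beta^T .$$

The constant term of $P$ is unit lower triangular, so $P$ is invertible. In row $\alpha$ of $PC(I-zD)^{-1}$, the coefficient of $z^{\kappa_\alpha+t}$ is the difference of the two sides of (3), which is zero. That row thus has at most $\min(\kappa_\alpha,k)$ nonzero coefficients. ∎

For $\Gamma\in\mathcal R^{r\times r}$, let $T(\Gamma)$ be the $kr$-by-$kr$ block lower triangular Toeplitz matrix of multiplication by $\Gamma$. We also write $Q_j$ for the real $kr$-by-$n_j$ stack of its coefficients. Let $K_i^{\rm loc}$ be the stack of $A_{ii},M_{ii}A_{ii},\dots,(M_{ii}A_{ii})^k$.

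**Theorem 1.** *Let $A$ and $M$ have Properties $S(r_A)$ and $S(r_M)$ for the same partition. There are real matrices $Z_i$ and matrices $G_{ij}\in\mathcal R^{r\times r}$ with the following properties.*

1. *For all $i$ and $j$,*
$$K_{ij}=\delta_{ij}K_i^{\rm loc}+Z_i\,T(G_{ij})\,Q_j .$$
2. *$Q_j$ has exactly $\omega_j$ nonzero rows. No common right factor of the $K_{ij}$, $i\ne j$, has fewer.*
3. *Given $x_i$ and $u_i$, the vector $K_i^{\rm loc}x_i+Z_iu_i$ can be computed with $k$ multiplications by each of $A_{ii}$ and $M_{ii}$, and at most $2krn_i$ other flops.*

*Proof.* The output of (2) is linear in $(x_i,u_i)$ and equals $K_i^{\rm loc}x_i$ when $u_i=0$. Define $Z_i$ by writing this output as $K_i^{\rm loc}x_i+Z_iu_i$. Running (2) proves Claim 3.

Let $P=\operatorname{diag}(P_1,\dots,P_p)$ and

$$G=(I-SH)^{-1}SP^{-1}.$$

Since $w_j=P_j^{-1}Q_jx_j$, Lemma 1 gives $u_i=\sum_jG_{ij}Q_jx_j$. This proves Claim 1.

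Any common right factor has rank at least $\omega_j$, by the definition of $\omega_j$. Together with Lemma 3, this proves Claim 2. ∎

The coupling between two processors is now described by $kr^2$ numbers. In [1, Theorem 1] it is described by $2k$ matrices of order about $kr$.

## 3 Parallel Algorithms

We multiply in $\mathcal R$ by evaluation and interpolation. Represent each element by its polynomial of degree less than $k$. Let $\zeta_1,\dots,\zeta_k$ be the roots of $z^{2k}=-1$ in the upper half plane. Their conjugates are the other $k$ roots, so a real polynomial of degree less than $2k$ is determined by its values at the $\zeta_l$.

Evaluation and interpolation are scaled Fourier transforms of length $2k$, and cost $O(k\log k)$ flops for any $k$ [6]. We count a complex number as two words and a complex multiply-add as eight flops.

### 3.1 One Round

```
Alg One_Round (code for processor j)
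  ... Q_j and all G_ji(zeta_l) are precomputed
  compute q_j = Q_j x_j
  broadcast the omega_j coefficients of q_j that can be nonzero
  evaluate q_1, ..., q_p at zeta_1, ..., zeta_k
  for l = 1 to k
      f_l = sum over i of G_ji(zeta_l) q_i(zeta_l)
  end for
  interpolate f_1, ..., f_k and reduce modulo z^k to obtain u_j
  run the local recurrence (2)
```

**Theorem 2.** *For every pair $A,M$ as in Theorem 1, Alg One_Round computes the kernel in one round. Processor $j$ sends $\omega_j$ distinct words, uses $O(krn_j+kpr^2)$ memory besides its diagonal blocks, and multiplies $k$ times by each of $A_{jj}$ and $M_{jj}$. Its other flops number at most*

$$4krn_j+8kpr^2+O(kpr\log k).$$

*If $2kr$ distinct words may be sent, the last term becomes $O(kr\log k)$.*

*Proof.* The polynomial vector $\sum_iG_{ji}q_i$ has degree at most $2k-2$, so interpolation recovers it. By Theorem 1, its reduction modulo $z^k$ is $u_j$.

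Forming $q_j$ takes at most $2\omega_jn_j\le2krn_j$ flops. There are $(p+1)r$ transforms. The loop performs $kpr^2$ complex multiply-adds, and Claim 3 of Theorem 1 covers the last line. The memory bound covers $Q_j$, the matrices $U_{A,j}$ and $U_{M,j}$, the values $G_{ji}(\zeta_l)$, and the vectors.

For the variant, each processor evaluates its own $q_j$ and broadcasts the $kr$ complex values. It then performs only $2r$ transforms. ∎

For dense coupling the conventional count is $4krn_j+2k(p-1)(r_A^2+r_M^2)$, whose second term is at least $kpr^2/2$. Alg One_Round is within a constant factor of this count when $\log k=O(r+n_j/p)$. For the variant, $\log k=O(pr+n_j)$ suffices.

### 3.2 Two Rounds

In Alg One_Round a processor receives up to $(p-1)kr$ words in order to learn the $kr$ coefficients of $u_j$. The products at the $k$ points $\zeta_l$ are independent of one another, so with a second round we can assign them to different processors. We state this step in a form that Section 5 will reuse.

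**Lemma 4.** *Let $\Gamma$ be a precomputed matrix over $\mathcal R$ with at most $N$ rows and at most $N$ columns, and let $1\le d\le N$. In a group of at least $N/d$ processors, suppose each holds at most $d$ entries of a vector $q$ and is to obtain at most $d$ entries of $\Gamma q$. Two rounds suffice, with traffic $O(kd+\sqrt{kNd})$, and with $O(kd(N+\log k))$ flops and $O(kdN)$ memory per processor.*

*Proof.* Choose $g=\lceil N/d\rceil$ of the processors as workers, and put $c=\max(1,\lfloor\sqrt{g/k}\rfloor)$. Then $c\le N$ and $kc^2\ge g/4$. Cut each $\Gamma(\zeta_l)$ into a $c$-by-$c$ array of blocks with at most $2N/c$ rows and columns. Distribute the $kc^2$ blocks evenly, so that each worker stores at most $\lceil kc^2/g\rceil\le5kc^2/g$ of them.

Each processor evaluates its entries of $q$. In the first round it sends each value to the at most $c$ workers that need it. The workers multiply by their blocks. In the second round they send each partial sum to the processor responsible for that row, which adds, interpolates and reduces modulo $z^k$.

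As a worker, a processor has traffic $O((kc^2/g)(N/c))=O(kcd)$. Its flops and memory are $O((kc^2/g)(N/c)^2)=O(kdN)$. As an owner of entries, it has traffic $O(kcd)$ and performs $O(kcd+kd\log k)$ flops. Finally, $g\le2N/d$ gives $kcd\le kd+\sqrt{2kNd}$. ∎

```
Alg Two_Rounds (code for processor j)
  compute q_j = Q_j x_j
  obtain block u_j of u = G q by Lemma 4, with N = pr and d = r
  run the local recurrence (2)
```

**Theorem 3.** *For every pair $A,M$ as in Theorem 1, Alg Two_Rounds computes the kernel in two rounds with traffic $O(kr+r\sqrt{kp})$. Processor $j$ multiplies $k$ times by each of $A_{jj}$ and $M_{jj}$, and performs at most $4krn_j+O(kpr^2+kr\log k)$ other flops. The memory bound of Theorem 2 still holds.*

*Proof.* Combine Theorem 1 with Lemma 4 for $N=pr$ and $d=r$. ∎

### 3.3 Summary of Costs

In Table 1, "Mults" is the number of multiplications by each of $A_{jj}$ and $M_{jj}$. The word and flop counts in the first two rows are from [1, Table 4]. The third row is our count for the method of [2] applied to this problem. In that method each processor runs (2) with zero input to get $w_j$, gathers all of $w$, solves $u=S(w+Hu)$ by forward substitution, and runs (2) again.

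**Table 1: Costs for processor $j$.**

| Algorithm | Rounds | Distinct words sent | Traffic | Mults | Other flops |
|---|---|---|---|---|---|
| Conventional | $2k$ | $kr$ | $O(kpr)$ | $k$ | $4krn_j+2k(p-1)(r_A^2+r_M^2)$ |
| [1] | 1 | $2kr-r_M$ | $O(kpr)$ | $k$ | $6k(k+1)rn_j+4k^3pr^2$ |
| [2] | 1 | $kr$ | $O(kpr)$ | $\le2k$ | $4krn_j+\Theta(kp^2r^2+k^2pr^2)$ |
| One_Round | 1 | $\omega_j$ | $O(kpr)$ | $k$ | $4krn_j+8kpr^2+O(kpr\log k)$ |
| Its variant | 1 | $2kr$ | $O(kpr)$ | $k$ | $4krn_j+8kpr^2+O(kr\log k)$ |
| Two_Rounds | 2 | $O(kr+r\sqrt{kp})$ | $O(kr+r\sqrt{kp})$ | $k$ | $4krn_j+O(kpr^2+kr\log k)$ |

The table omits precomputation, of which we need more than [2]. Forming $H_j$ and $O_j$ takes $O(kr)$ multiplications by the diagonal blocks or their transposes. Elimination on $O_j$ then yields $P_j$ and $Q_j$. The matrix $X=GP$ satisfies $X=S+XHS$, so each of its rows can be found by forward substitution in $O(kp^2r^2+k^2pr^2)$ flops. A block row of $G$ therefore costs as much as $O(r)$ of the coupling solves in the third row of the table.

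The same algorithms compute other polynomial bases $\pi_t(MA)x$ defined by a three-term recurrence. Since $u^{(t)}$ is a fixed linear function of $x^{(t)}$, the signal for $\pi_t(MA)x$ is the corresponding combination of $u^{(0)},\dots,u^{(t)}$. This adds $O(k^2r+kn_j)$ local flops and no communication. We make no claim about rounding errors for any basis.

## 4 Lower Bounds

### 4.1 Words Sent, for Every Pair

**Theorem 4.** *For every $A$ and $M$, and any number of rounds, processor $j$ sends at least $\omega_j$ distinct words. This holds for every algorithm with a fixed communication pattern whose words are continuous functions of $x$, and so for every linear algorithm.*

*Proof.* Set $x_i=0$ for $i\ne j$. Restrict $x_j$ to the unit sphere of an $\omega_j$-dimensional subspace on which the stack of the $K_{ij}$, $i\ne j$, is injective.

Suppose processor $j$ sends fewer than $\omega_j$ words. These words define a continuous map from the sphere to $\mathbb R^{\omega_j-1}$. By the Borsuk–Ulam theorem, the map takes the same value at some pair $x_j,-x_j$. The other processors then behave identically on the two inputs. But their correct outputs, taken together, are nonzero and opposite. ∎

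### 4.2 Generic Pairs

Fix the dimensions and ranks. Let $\theta$ list the entries of all diagonal blocks and all factors in (1), now without requiring orthonormality. Every real $\theta$ gives a pair with Properties $S(r_A)$ and $S(r_M)$, and every such pair arises in this way. The entries of the $K_{ij}$ are polynomials in $\theta$ with integer coefficients.

Call a pair *generic* if it comes from a $\theta$ whose entries are algebraically independent over $\mathbb Q$. This excludes only a set of $\theta$ of measure zero.

**Lemma 5.** *If all $n_j\ge kr$, a generic pair has $\operatorname{rank}K_{ij}=kr$ for all $i\ne j$. In particular, $\omega_j=kr$.*

*Proof.* The rank is at most $kr$ by Lemma 2. A minor that is nonzero for one $\theta$ is nonzero for every generic pair, so one example suffices for each $i\ne j$.

Take $A_{jj}=I$, and let $M_{jj}$ shift coordinates up by $r$ places. Let $A_{ij}$ copy the first $r_A$ coordinates of block $j$ into block $i$, and let $M_{ij}$ copy the next $r_M$. Set all other blocks to zero. Then $y_i^{(t)}$ and $x_i^{(t+1)}$ together contain coordinates $tr+1,\dots,(t+1)r$ of $x_j$. So $K_{ij}$ has rank $kr$. ∎

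Put $s=\max(r_A,r_M)\ge r/2$, and call the first $s$ coordinates of each block *active*. The next lemma shows that the outputs of only about $p/k$ processors already contain a generic matrix-vector product of order about $ps$. This concentration produces the dependence on $k$ in our bounds.

**Lemma 6.** *Assume all $n_j\ge s$. Let $1\le m\le k$, and let $J$ be a nonempty set of processors with $m|J|\le p$. Consider the entries of $MA,\dots,(MA)^m$ that lie in an active row belonging to $J$ and in any active column. For a generic pair, these $m|J|ps^2$ numbers are algebraically independent over $\mathbb Q$.*

*Proof.* A polynomial relation with rational coefficients that holds at a generic $\theta$ holds for all $\theta$. So it suffices to show that, as $\theta$ varies, the listed entries fill a nonempty open set.

Let $F$ be any $ps$-by-$ps$ matrix on the active coordinates, extended by zeros. It has Property $S(s)$. Use $F$ for one of $A,M$ whose rank bound is $s$, and the identity for the other. Then $MA=F$.

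Let $Y_0$ be the $|J|s$-by-$ps$ matrix that selects the active coordinates of $J$. Choose $Y_1,\dots,Y_m$ of the same shape, subject only to linear independence of the rows of $Y_0,\dots,Y_{m-1}$. Because $m|J|s\le ps$, the permitted choices form a nonempty open set. For each of them, independence gives an $F$ with $Y_tF=Y_{t+1}$ for $0\le t<m$. The listed entries are then those of $Y_0F^t=Y_t$, $1\le t\le m$. ∎

We will use the following consequence of the theory of transcendence degree. A field generated over $\mathbb Q$ by $\tau$ numbers contains at most $\tau$ algebraically independent numbers.

### 4.3 Arithmetic and Memory in One Round

**Theorem 5.** *Let $A,M$ be generic, with $k\le p$ and all $n_j\ge r$. Consider a one-round linear algorithm in which each processor sends at most $W$ distinct words. Some processor performs at least $ks(ps-2W)$ multiplications and stores at least that many numbers. If $W\le pr/8$, this is at least $kpr^2/8$.*

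*Proof.* Set the inactive coordinates of $x$ to zero. Choose $J$ with $|J|=\lfloor p/k\rfloor\ge p/(2k)$.

Each word sent is a linear form in the $s$ active inputs of its sender. All the words together are therefore described by at most $pWs$ coefficients.

Let $\tau_j$ be the transcendence degree of the field generated by the constants of processor $j$. It is at most the number of multiplications that $j$ performs, and at most the number of precomputed values it stores.

The entries in Lemma 6, with $m=k$, are the coefficients of outputs of $J$ as linear forms in $x$. They lie in the field generated by the word coefficients and the constants of the processors in $J$. Hence

$$k|J|ps^2\le pWs+\sum_{j\in J}\tau_j .$$

Dividing by $|J|$ shows that some $\tau_j\ge kps^2-2kWs$. If $W\le pr/8\le ps/4$, this is at least $kps^2/2\ge kpr^2/8$. ∎

Alg One_Round meets the restriction on $W$ when $p\ge8k$, and its variant does when $p\ge16k$. The conventional algorithm stores only $O(pr^2)$ coupling coefficients per processor. Under the hypotheses of Theorem 5 with $W\le pr/8$, our larger term $kpr^2$ cannot be avoided in one round.

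### 4.4 Traffic

**Theorem 6.** *Let $A,M$ be generic, with all $n_j\ge kr$, and let $W$ be the traffic of a linear algorithm for the kernel.*

1. *With one round, $W\ge(p-1)kr$.*
2. *With two rounds, $W\ge\max(kr,\ r\sqrt{kp}/5)$.*
3. *With any number of rounds, $W\ge\max(kr,\ r\sqrt p/4)$.*

*Proof.* Theorem 4 and Lemma 5 give $W\ge kr\ge ks$ in every case.

*Claim 1.* Let $x$ vanish outside block $j$, and let $i\ne j$. In one round, only the words sent by $j$ can be nonzero. So $K_{ij}x_j$ is a linear function of the words that $i$ receives from $j$. By Lemma 5 there are at least $kr$ such words. Now sum over $j\ne i$.

*Claim 2.* If $k>p$, the bound $W\ge kr$ suffices. Otherwise set the inactive inputs to zero and choose $|J|=\lfloor p/k\rfloor$, so that $p\le2k|J|$. Every value that a processor holds is a linear combination of its $s$ active inputs and the at most $W$ words it has received so far. We count three groups of coefficients.

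- There are at most $pW$ first-round words. Each is described by $s$ coefficients.
- At most $|J|W$ second-round words reach $J$. Each is described by at most $W+s$ coefficients, in terms of its sender's inputs and first-round words.
- The processors in $J$ output $k|J|s$ active entries of $x^{(1)},\dots,x^{(k)}$. Each is described by at most $W+s$ coefficients.

The entries in Lemma 6, with $m=k$, are integer polynomials in these coefficients. Using $ks\le W$ and $p\le 2k|J|$, we get

$$k|J|ps^2\le pWs+|J|(W+ks)(W+s)\le 2|J|W^2+4|J|W^2 .$$

Thus $W\ge s\sqrt{kp/6}\ge r\sqrt{kp}/5$.

*Claim 3.* Again set the inactive inputs to zero, and apply Lemma 6 with $m=1$ and $|J|=p$. There are at most $pW$ words and $ps$ active entries of $x^{(1)}$. Each is described by at most $W+s$ coefficients in terms of earlier values. So $p^2s^2\le p(W+s)^2\le4pW^2$, and $W\ge s\sqrt p/2\ge r\sqrt p/4$. ∎

For these pairs, Theorems 2, 3 and 6 determine the optimal traffic of linear algorithms for all $k$, $p$ and $r$:

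$$\Theta(kpr)\ \text{ with one round},\qquad \Theta\!\left(kr+r\sqrt{kp}\right)\ \text{ with two rounds}.$$

By Claim 3, further rounds save at most a constant factor when $k\ge p$, and at most a factor $O(p^{1/4})$ in general. We do not know the exact answer for three or more rounds when $1\ll k\ll p$.

## 5 Hierarchical Matrices and Meshes

The factors of $p$ in Section 4 come from dense, unstructured coupling. They can be reduced when groups of processors also have low off-diagonal rank.

### 5.1 Nested Partitions

Let $p=2^h$, and place the processors at the leaves of a complete binary tree. A node $\nu$ on level $\ell$ contains $2^\ell$ processors. Assume that $A$ and $M$ have Properties $S(r_{A,\ell})$ and $S(r_{M,\ell})$ for the partition into level-$\ell$ nodes, for every $\ell<h$. Put $r_\ell=r_{A,\ell}+r_{M,\ell}$ and $r_h=0$.

Choose bases $U_{A,\nu},V_{A,\nu},U_{M,\nu},V_{M,\nu}$ on every level as in Section 1.1. Let $\alpha,\beta$ be the children of $\nu$, and write $\nu^c$ for the complement of $\nu$. A column of $A_{\nu,\nu^c}$, restricted to $\alpha$, is a column of $A_{\alpha,\alpha^c}$, and the analogous statement holds for rows. The bases are therefore nested:

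$$U_{A,\nu}=\operatorname{diag}(U_{A,\alpha},U_{A,\beta})\Psi_{A,\nu},\qquad V_{A,\nu}^T=\Phi_{A,\nu}\operatorname{diag}(V_{A,\alpha}^T,V_{A,\beta}^T).$$

Also $A_{\alpha\beta}=U_{A,\alpha}S_{A,\alpha\beta}V_{A,\beta}^T$, and similarly for $A_{\beta\alpha}$ and for $M$. This is the usual hierarchically semiseparable (HSS) representation [7]. We use only these identities, so any bases satisfying them will do.

Define $v_\nu$ as $v_j$ was defined, using the bases of $\nu$. A bar denotes a quantity stacked over the two children. Assemble the $A$ and $M$ factors above into type-preserving matrices $\Phi_\nu$, $\Psi_\nu$ and $S_\nu$, where $S_\nu$ has zero diagonal blocks. Then $v_\nu=\Phi_\nu\bar v$. Starting from the empty vector at the root, define incoming signals by

$$\bar u=S_\nu\bar v+\Psi_\nu u_\nu . \tag{4}$$

Induction from the root gives $U_{A,\nu}a_\nu^{(t)}=A_{\nu,\nu^c}x_{\nu^c}^{(t)}$ and $U_{M,\nu}b_\nu^{(t)}=M_{\nu,\nu^c}y_{\nu^c}^{(t)}$. Indeed, the first term of (4) supplies the sibling's contribution and the second supplies everything outside the parent. At the leaves, these signals are thus correct inputs for (2).

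**Lemma 7.** *For each internal node $\nu$ there are matrices $\Gamma_\nu^\uparrow$ and $\Gamma_\nu^\downarrow$ over $\mathcal R$, independent of $x$, with the following property. If $w_\nu=\Gamma_\nu^\uparrow\bar w$ is computed upward from the leaf values $w_j$, then*

$$\bar u=\Gamma_\nu^\downarrow\begin{bmatrix}\bar w\\u_\nu\end{bmatrix}.$$

*Proof.* We show by upward induction that $v_\nu=w_\nu+H_\nu u_\nu$, where $H_\nu$ is independent of $x$ and has a one-way constant term. At the leaves this is Lemma 1.

At an internal node put $\bar H=\operatorname{diag}(H_\alpha,H_\beta)$. The constant term of $\bar HS_\nu$ is one-way, so $X=(I-\bar HS_\nu)^{-1}$ exists. Substituting (4) into $\bar v=\bar w+\bar H\bar u$ gives

$$\bar v=X(\bar w+\bar H\Psi_\nu u_\nu).$$

Take $\Gamma_\nu^\uparrow=\Phi_\nu X$ and $H_\nu=\Phi_\nu X\bar H\Psi_\nu$. The constant term of $H_\nu$ is $\Phi_\nu\bar H(0)\Psi_\nu$, which is one-way. Finally, substituting $\bar v$ into (4) gives

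$$\Gamma_\nu^\downarrow=[\,S_\nu X,\ \ (I+S_\nu X\bar H)\Psi_\nu\,].$$ ∎

For $1\le\ell\le h$, put

$$N_\ell=2r_{\ell-1}+r_\ell,\qquad d_\ell=\lceil r_{\ell-1}/2^{\ell-1}\rceil+\lceil r_\ell/2^\ell\rceil .$$

**Theorem 7.** *Under the assumptions of this subsection, the kernel can be computed in either of the following ways. The counts exclude the local work of forming $w_j$ and running (2).*

1. *In $2h$ rounds, with at most one message per processor per round, traffic $O(k\sum_\ell N_\ell)$, and $O(k\sum_\ell N_\ell(N_\ell+\log k))$ flops per processor.*
2. *In $4h$ rounds, with traffic $O(\sum_\ell(kd_\ell+\sqrt{kN_\ell d_\ell}))$ and $O(k\sum_\ell d_\ell(N_\ell+\log k))$ flops per processor.*

*Proof.* Sweep up and then down the tree, using Lemma 7. Nodes on one level use disjoint processors. On level $\ell$ their matrices have at most $N_\ell$ rows and columns.

For Claim 1, the first processor of each node performs that node's two products by evaluation and interpolation. It receives $w_\beta$ from the second child on the way up and returns $u_\beta$ on the way down.

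For Claim 2, spread the entries of each $w_\nu$ and $u_\nu$ evenly over the processors of $\nu$. In a level-$\ell$ product, each processor then has at most $d_\ell$ input entries and $d_\ell$ output entries. Since $d_\ell\le N_\ell\le2^\ell d_\ell$, Lemma 4 applies to every nonempty product. ∎

Suppose all $r_\ell\le r$. Claim 1 then gives $O(\log p)$ messages, $O(kr\log p)$ words and $O(kr(r+\log k)\log p)$ coupling flops. Repeating the usual HSS multiplication takes $\Theta(k\log p)$ messages, $O(kr\log p)$ words and $O(kr^2\log p)$ coupling flops. When $\log k=O(r)$, we therefore save a factor $k$ in messages and keep the other two bounds.

### 5.2 2D Meshes

Let $A$ have the graph of a 9-point stencil on an $L$-by-$L$ mesh, with arbitrary entries, and let $M$ be diagonal. Let $p$ be a power of 4, and give each processor an $m$-by-$m$ square, where $m=L/\sqrt p$ is an integer. Assume $p\le m^2$.

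Build the tree by bisecting in alternating directions. For $U_{A,\nu}$ and $V_{A,\nu}$, take the coordinate vectors of the points of $\nu$ that have a neighbor outside $\nu$, padded with zero columns. These bases are nested, and

$$N_\ell=O(m2^{\ell/2}),\qquad d_\ell=O(m2^{-\ell/2}).$$

We compute $w_j$ by running (2) with zero input, so the local work is $O(km^2)$. Claim 2 of Theorem 7 now gives, for every $k$ and per processor,

$$O(\log p)\text{ rounds},\qquad O(km+m\sqrt k\log p)\text{ words},\qquad O(km^2\log p+km\log k)\text{ flops}.$$

By comparison, the one-round ghost-zone approach of [1], with width $k\le L/2$, needs $\Theta(km+k^2)$ words and $\Theta(km^2+k^3)$ flops. At the price of logarithmic factors, the terms $k^2$ and $k^3$ disappear.

## 6 Related Work

Property $S(r)$ and the first one-round algorithm under that assumption are due to Demmel, Hoemmen, Mohiyuddin and Yelick [1]. Hoemmen [8] and Ballard et al. [9] describe the surrounding work on communication-avoiding Krylov methods.

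The idea of computing a local response, solving a small coupling recurrence, and feeding the result back comes from the blocking covers of Leiserson, Rao and Toledo [4]. Knight, Carson and Demmel [2] developed it into a parallel algorithm for sparse plus low-rank matrices and applied it to HSS matrices. Their setting allows a general sparse part, whereas ours is block diagonal. Lemma 1 should be regarded as their decomposition, written for alternating products.

Several other tools are established. Applying a precomputed time-invariant response by FFT is standard, and Venkat et al. [10] give a distributed block Toeplitz implementation. Assigning frequencies to different processors is familiar from diagonalization-based time-parallel methods (see [11]). Lemma 4 combines this with the usual two-dimensional distribution of a matrix. Lemma 3 uses the matrix fraction construction of linear systems theory [5].

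De Sa et al. [12] multiply by Krylov matrices of quasiseparable matrices through a recursive treatment of the resolvent, in a sequential setting. The recursion in Lemma 7 is that of hierarchical direct solvers [7, 13], carried out over $\mathcal R$. Ahmad et al. [14] use FFTs to accelerate constant-coefficient stencils when only the final iterate is wanted. Section 5.2 allows arbitrary coefficients and produces every iterate.

Solomonik et al. [15] prove tradeoffs among synchronization, communication and work for schedules of the standard Krylov dependency graph on a mesh. Our algorithms do not evaluate that graph, and our lower bounds allow any linear reorganization. Theorem 4 is an information transfer argument of the kind studied by Abelson [16]. Bounding arithmetic by transcendence degree is also classical [17, Chapter 5].

To our knowledge, the new results are the minimal Toeplitz factorization with its one-round costs (Theorems 1 and 2), the two-round traffic bound (Theorem 3), the matching lower bounds (Theorems 5 and 6), and the parallel costs in Theorem 7.

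## References

[1] J. Demmel, M. Hoemmen, M. Mohiyuddin and K. Yelick. Avoiding communication in computing Krylov subspaces. Technical Report UCB/EECS-2007-123, 2007.

[2] N. Knight, E. Carson and J. Demmel. Exploiting data sparsity in parallel matrix powers computations. Technical Report UCB/EECS-2013-47, 2013.

[3] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[4] C. E. Leiserson, S. Rao and S. Toledo. Efficient out-of-core algorithms for linear relaxation using blocking covers. *J. Comput. System Sci.* 54, 1997.

[5] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[6] L. I. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* 18, 1970.

[7] S. Chandrasekaran, M. Gu and T. Pals. A fast ULV decomposition solver for hierarchically semiseparable representations. *SIAM J. Matrix Anal. Appl.* 28, 2006.

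[8] M. Hoemmen. *Communication-avoiding Krylov subspace methods*. PhD thesis, UC Berkeley, Technical Report UCB/EECS-2010-37, 2010.

[9] G. Ballard, E. Carson, J. Demmel, M. Hoemmen, N. Knight and O. Schwartz. Communication lower bounds and optimal algorithms for numerical linear algebra. *Acta Numerica* 23, 2014.

[10] S. Venkat, M. Fernando, S. Henneking and O. Ghattas. Fast and scalable FFT-based GPU-accelerated algorithms for block-triangular Toeplitz matrices with application to linear inverse problems governed by autonomous dynamical systems. arXiv:2407.13066.

[11] M. J. Gander and D. Palitta. A new ParaDiag time-parallel time integration method. arXiv:2304.12597.

[12] C. De Sa, A. Gu, R. Puttagunta, C. Ré and A. Rudra. A two-pronged progress in structured dense matrix vector multiplication. *SODA*, 2018. arXiv:1611.01569.

[13] P. G. Martinsson and V. Rokhlin. A fast direct solver for boundary integral equations in two dimensions. *J. Comput. Phys.* 205, 2005.

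[14] Z. Ahmad, R. Chowdhury, R. Das, P. Ganapathi, A. Gregory and Y. Zhu. Fast stencil computations using fast Fourier transforms. *SPAA*, 2021. arXiv:2105.06676.

[15] E. Solomonik, E. Carson, N. Knight and J. Demmel. Tradeoffs between synchronization, communication, and work in parallel linear algebra computations. Technical Report UCB/EECS-2014-8, 2014.

[16] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.

[17] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
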